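# A drift proof of the uniform rate of sample average approximation under heavy tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Chen and Yang showed that, under independent identically distributed (iid) sampling, the uniform error of the sample average approximation (SAA) with $N$ samples exceeds a fixed tolerance with probability $O(N^{-p/2})$. They assume a compact feasible set, a continuous expectation, and an H-calm integrand whose values and modulus have finite moments of order $p\ge2$. We give a short, self-contained proof. Its probabilistic part consists of one derivative, a telescoping sum and Markov's inequality. The proof works for all $p>1$ and gives the rate $O(N^{1-p})$, which is faster when $p>2$. As in the original theorem, the constant depends on the tolerance. We also recover the version for compact convex set-valued mappings, and the version for non-iid sampling under an additional positivity condition that cannot be omitted.

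**Keywords:** SAA, heavy tailed distributions, polynomial rate, uniform convergence, negative drift

## 1 Introduction

The objective of a stochastic program is an expectation $f(x)=\mathbb E[F(x,\xi)]$, which can seldom be evaluated exactly. SAA replaces it by an average $\hat f_N(x)$ over $N$ samples. A minimizer of $\hat f_N$ depends on the samples, so the error $\hat f_N-f$ has to be controlled at all feasible points at once.

Qualitative results state that this error tends to zero. They go back to the compactness argument of Wald [1] and Jennrich [2], now called bracketing, which dominates a family of random functions by finitely many random variables.

Quantitative results say how fast this happens. For light tails, Xu [3] introduced H-calmness and obtained uniform exponential rates. For heavy tails, Jiang, Chen and Yang [4, Theorem 3.2] obtained the rate $N^{-p/2}$ from moments of order $p\ge2$; this is the theorem we reprove. Under other hypotheses, Oliveira and Thompson [5] treated Hölder continuous integrands by chaining, and Nguyen, Westerhout and Guo [6] treated discontinuous integrands by empirical process theory.

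The main difficulty in the theorem is a tail estimate for a scalar sum $S_N$ of iid variables. In [4] it is deduced from the bound $\mathbb E|S_N-\mathbb ES_N|^p=O(N^{p/2})$, quoted from Brillinger [7]. For general $p$, this bound follows from the Marcinkiewicz–Zygmund inequality. The short direct proofs of Dharmadhikari, Fabian and Jogdeo [8] and Rio [9] use a second order expansion, Hölder's inequality and an induction. A different route, taken by Baum and Katz [10] and Fuk and Nagaev [11], gives the scalar rate $N^{1-p}$. It truncates the summands at a level depending on $N$ and estimates the large and small parts separately.

We need neither route. The tolerance is fixed, so we can spend part of it to give the summands a negative mean. A first derivative then shows that each summand adds at most a constant to $\mathbb E(S_N)_+^p$. Drift estimates of this kind are familiar from queueing theory and Markov chains; see Kiefer and Wolfowitz [12] and, closest to our inequality (2), the treatment of the reflected random walk by Jarner and Roberts [13]. Thus bracketing, the drift idea and the exponent $p-1$ are all classical. The contributions of this paper are the following.

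- We use drift to prove all three parts of [4, Theorem 3.2] under their original hypotheses, without truncation, symmetrization or any quoted inequality for sums.
- The same proof improves $N^{-p/2}$ to $N^{1-p}$, holds for every $N\ge1$, and allows any $p>1$.
- We derive the companion theorems of [4] for set-valued mappings and non-iid sampling. The latter needs a positivity condition not stated there, as we show by an example.

Section 2 proves the drift inequality and Section 3.1 completes the proof of the main theorem. Section 3.2 treats set-valued mappings, Section 4 non-iid sampling, and Section 5 optimal values and solutions. Section 6 concludes.

We write $s_+=\max\{s,0\}$ and $s_+^p=(s_+)^p$. The Euclidean norm is $\|\cdot\|$ and its closed unit ball is $\mathcal B$. For nonempty $A,B\subseteq\mathbb R^n$, let $\mathbb D(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|$ and $\mathbb H(A,B)=\max\{\mathbb D(A,B),\mathbb D(B,A)\}$. Functions of $\xi$ are assumed measurable, and finite moments mean finite absolute moments. If a supremum is not measurable, our bounds hold for outer probability.

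## 2 Preliminaries from a drift inequality

The main proof uses only the following fact about independent sums.

**Lemma 2.1.** *Let $p>1$, and let $Y,Y_1,Y_2,\dots$ be iid with $\mathbb E|Y|^p<\infty$ and $\mathbb EY<0$. Put $S_N=Y_1+\dots+Y_N$. Then there is an $a>0$ such that*
$$
\mathbb E(S_N)_+^p\le Na^p\qquad\text{for all }N\ge1. \tag{1}
$$

*Proof.* Let $\varphi(t)=\mathbb E(1+tY)_+^p$. For $|t|\le1$, the $t$-derivative of the integrand is bounded in absolute value by the integrable variable $p(1+|Y|)^p$. Hence $\varphi'(0)=p\,\mathbb EY<0$. Since $\varphi(0)=1$, there is an $a>0$ with $\varphi\le1$ on $[0,1/a]$. Therefore
$$
\mathbb E(s+Y)_+^p=s^p\varphi(1/s)\le s^p\qquad\text{for }s\ge a.
$$
The left side is nondecreasing in $s$, so it is at most $a^p$ for $s<a$. In both cases,
$$
\mathbb E(s+Y)_+^p\le s_+^p+a^p. \tag{2}
$$
Set $S_0=0$. Conditioning on $S_{k-1}$ and applying (2) gives $\mathbb E(S_k)_+^p\le\mathbb E(S_{k-1})_+^p+a^p$. Summing over $k=1,\dots,N$ proves (1). $\square$

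## 3 Uniform polynomial rates under iid sampling

### 3.1 Uniform polynomial rate for random functions

Let $\xi$ be a random vector with values in $\Xi$, let $\mathcal X\subseteq\mathbb R^n$ be nonempty, and let $F:\mathcal X\times\Xi\to\mathbb R$. For samples $\xi^1,\dots,\xi^N\in\Xi$, put
$$
f(x)=\mathbb E[F(x,\xi)],\qquad \hat f_N(x)=\frac1N\sum_{i=1}^NF(x,\xi^i).
$$

**Definition 3.1** (H-calmness, [3]). Let $\kappa:\Xi\to[0,\infty)$ and $\gamma>0$. We call $F$ *H-calm from above* over $\mathcal X$, with modulus $\kappa$ and order $\gamma$, if each $z\in\mathcal X$ admits a $\delta_z>0$ such that
$$
F(x,\xi)-F(z,\xi)\le\kappa(\xi)\|x-z\|^\gamma
$$
whenever $x\in\mathcal X$, $\|x-z\|\le\delta_z$ and $\xi\in\Xi$. We call $F$ *H-calm from below* if $-F$ is H-calm from above, and *H-calm* if both properties hold.

**Theorem 3.2.** *Let $p>1$. Suppose that: (i) $\mathcal X$ is compact; (ii) $\mathbb E|F(x,\xi)|^p<\infty$ for every $x\in\mathcal X$; (iii) $f$ is continuous on $\mathcal X$; (iv) the samples are iid copies of $\xi$. Let calmness refer to an order $\gamma>0$ and a modulus $\kappa$ with $\mathbb E[\kappa(\xi)^p]<\infty$. For every $\epsilon>0$, each of the following bounds holds for all $N\ge1$, with a constant that may depend on $\epsilon$ but not on $N$.*

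*(a) If $F$ is H-calm from above over $\mathcal X$, then*
$$
\mathbb P\Big\{\sup_{x\in\mathcal X}\big(\hat f_N(x)-f(x)\big)\ge\epsilon\Big\}\le\frac{C_1}{N^{p-1}\epsilon^p}.
$$

*(b) If $F$ is H-calm from below over $\mathcal X$, then*
$$
\mathbb P\Big\{\inf_{x\in\mathcal X}\big(\hat f_N(x)-f(x)\big)\le-\epsilon\Big\}\le\frac{C_2}{N^{p-1}\epsilon^p}.
$$

*(c) If $F$ is H-calm over $\mathcal X$, then*
$$
\mathbb P\Big\{\sup_{x\in\mathcal X}\big|\hat f_N(x)-f(x)\big|\ge\epsilon\Big\}\le\frac{C_3}{N^{p-1}\epsilon^p}.
$$

*Proof.* (a) Let $r>0$. By calmness and the continuity of $f$, each $z\in\mathcal X$ has a neighbourhood in $\mathcal X$ whose points $x$ satisfy, for all $\xi\in\Xi$,
$$
F(x,\xi)-f(x)\le B_z(\xi):=F(z,\xi)-f(z)+r\big(1+\kappa(\xi)\big).
$$
By compactness, the neighbourhoods of the points of some finite set $Z$ cover $\mathcal X$. Averaging over the samples gives
$$
\sup_{x\in\mathcal X}\big(\hat f_N(x)-f(x)\big)\le\max_{z\in Z}\frac1N\sum_{i=1}^NB_z(\xi^i). \tag{3}
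$$

Take $r$ so small that $\mathbb E[B_z(\xi)]=r(1+\mathbb E[\kappa(\xi)])<\epsilon/2$. Then Lemma 2.1 applies to $Y=B_z(\xi)-\epsilon/2$ and supplies a number $a_z$. By (3) and Markov's inequality,
$$
\begin{aligned}
\mathbb P\Big\{\sup_{x\in\mathcal X}\big(\hat f_N(x)-f(x)\big)\ge\epsilon\Big\}
&\le\sum_{z\in Z}\mathbb P\Big\{\sum_{i=1}^N\Big(B_z(\xi^i)-\frac\epsilon2\Big)\ge\frac{N\epsilon}2\Big\}\\
&\le\sum_{z\in Z}\frac{Na_z^p}{(N\epsilon/2)^p}.
\end{aligned}
$$
This is (a), with $C_1=\sum_{z\in Z}(2a_z)^p$.

Part (b) is (a) applied to $-F$. Part (c) follows with $C_3=C_1+C_2$. $\square$

**Remark 3.3.** For $p\ge2$ we have $N^{p-1}\ge N^{p/2}$, so Theorem 3.2 contains all of [4, Theorem 3.2]. The constants there also depend on $\epsilon$; see [4, Remark 3.3]. For fixed $\epsilon$, the sample size sufficient for failure probability $\rho$ improves from order $\rho^{-2/p}$ to order $\rho^{-1/(p-1)}$.

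**Remark 3.4.** The exponent $p-1$ cannot be increased under these hypotheses. Let $q>p$ and $F(x,\xi)=\xi$, where $\xi$ is symmetric and $\mathbb P\{|\xi|\ge t\}=t^{-q}$ for $t\ge1$. Condition on the absolute values of the samples. With probability at least $1/4$, the sample of largest absolute value is positive and the others have nonnegative sum. Hence
$$
\mathbb P\{\hat f_N(x)-f(x)\ge\epsilon\}\ge\frac14\,\mathbb P\Big\{\max_{i\le N}|\xi^i|\ge N\epsilon\Big\}\sim\frac1{4N^{q-1}\epsilon^q}\qquad(N\to\infty),
$$
and $q$ may be arbitrarily close to $p$.

### 3.2 Uniform polynomial rate for random set-valued mappings

Let $\Phi:\mathcal X\times\Xi\rightrightarrows\mathbb R^n$ have nonempty compact convex values. Write $\hat\Phi_N(x)=N^{-1}\sum_{i=1}^N\Phi(x,\xi^i)$, and let $\hat\Phi(x)=\mathbb E[\Phi(x,\xi)]$ be the Aumann expectation. As in [3, 4], we pass to support functions:
$$
\sigma(u,A)=\sup_{a\in A}u^\top a,\qquad G(x,u,\xi)=\sigma(u,\Phi(x,\xi)).
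$$
We use a basic property of the Aumann expectation [14, Chapter 2]. If $K$ is a nonempty compact convex random set with $\mathbb E\sup_{v\in K}\|v\|<\infty$, then $\mathbb EK$ is nonempty, compact and convex, and $\sigma(u,\mathbb EK)=\mathbb E\,\sigma(u,K)$.

The next result contains [4, Theorem 3.5].

**Theorem 3.5.** *Let $p>1$ and let $\Phi$ be as above. Suppose that $G$, as a random function on $\mathcal X\times\mathcal B$, satisfies (i)–(iv) of Theorem 3.2. If $G$ is H-calm from above with a modulus having finite $p$th moment, then for every $\epsilon>0$ there is an $L$, independent of $N$, such that*
$$
\mathbb P\Big\{\sup_{x\in\mathcal X}\mathbb D\big(\hat\Phi_N(x),\hat\Phi(x)\big)\ge\epsilon\Big\}\le\frac{L}{N^{p-1}\epsilon^p}\qquad(N\ge1).
$$
*With H-calmness from below instead, such a bound holds for $\mathbb D(\hat\Phi(x),\hat\Phi_N(x))$. With H-calmness, it holds for $\mathbb H(\hat\Phi_N(x),\hat\Phi(x))$.*

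*Proof.* Let $A,B$ be nonempty, compact and convex, and let $t\ge0$. Then $\mathbb D(A,B)\le t$ means $A\subseteq B+t\mathcal B$. By separation, this is equivalent to $\sigma(u,A)\le\sigma(u,B)+t\|u\|$ for all $u$. Hence
$$
\mathbb D(A,B)=\max_{u\in\mathcal B}\big(\sigma(u,A)-\sigma(u,B)\big).
$$
Every element of $\Phi(x,\xi)$ has norm at most $\sum_{j=1}^n(|G(x,e_j,\xi)|+|G(x,-e_j,\xi)|)$, where the $e_j$ are the coordinate vectors. This bound is integrable, so
$$
\sup_{x\in\mathcal X}\mathbb D\big(\hat\Phi_N(x),\hat\Phi(x)\big)=\sup_{(x,u)\in\mathcal X\times\mathcal B}\Big(\frac1N\sum_{i=1}^NG(x,u,\xi^i)-\mathbb E[G(x,u,\xi)]\Big). \tag{4}
$$
Exchanging the two sets reverses the sign inside the supremum, and using $\mathbb H$ gives the absolute value. Now apply the three parts of Theorem 3.2 to $G$. $\square$

## 4 Uniform rates under non-iid sampling

Inequality (3) holds for arbitrary samples and every $r>0$. It therefore also handles the setting of [4, Section 4], where a scalar rate is assumed. Fix a nondecreasing function $\alpha:\mathbb R\to[0,\infty)$ and a sequence $\beta(N)\to\infty$. The condition on an integrable function $h$ of $\xi$ is the following.

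**Assumption 1.** *For both choices of sign,*
$$
\limsup_{N\to\infty}\ \beta(N)\,\mathbb E\Big[\alpha\Big(\pm\frac1N\sum_{i=1}^N\big(h(\xi^i)-\mathbb E[h(\xi)]\big)\Big)\Big]<\infty.
$$

**Theorem 4.1.** *Let $\epsilon>0$. Suppose that: (i) $\mathcal X$ is compact; (ii) $\kappa$ and each $F(x,\cdot)$ are integrable and satisfy Assumption 1; (iii) $f$ is continuous on $\mathcal X$; (iv) $\alpha(t)>0$ for some $t\in(0,\epsilon)$. Under the calmness condition of Theorem 3.2(a), (b) or (c), with modulus $\kappa$, the corresponding probability is at most $C/(\beta(N)\alpha(\epsilon))$ for all large $N$. The constant $C$ may depend on $\epsilon$ but not on $N$.*

*Proof.* As before, it suffices to prove (a). Put $\bar\kappa=\mathbb E[\kappa(\xi)]$ and use (3) with $r=(\epsilon-t)/(1+\bar\kappa+t)$. Its right side is less than $t+r(1+\bar\kappa+t)=\epsilon$ unless
$$
\frac1N\sum_{i=1}^N\kappa(\xi^i)-\bar\kappa\ge t
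\qquad\text{or}\qquad
\hat f_N(z)-f(z)\ge t\ \text{ for some }z\in Z.
$$
Since $\alpha$ is nondecreasing and $\alpha(t)>0$, Markov's inequality and Assumption 1 give probability $O(1/\beta(N))$ for each of these finitely many events. The positive factor $\alpha(\epsilon)$ can be absorbed into $C$. $\square$

By (4), applying this theorem to $G$ gives the set-valued version. This recovers [4, Theorems 4.4 and 4.5] subject to (iv), which is automatic when $\alpha$ is positive on $(0,\infty)$.

**Remark 4.2.** Condition (iv) is not stated in [4], but $\alpha(\epsilon)>0$ alone is insufficient. Let $\mathcal X=[0,1]$, let $\xi$ be uniform on $[0,1]$, and let every sample equal $\xi$. Take
$$
F(x,\xi)=\cos\big(2\pi(x-\xi)\big),\quad\kappa=2\pi,\quad\gamma=1,\quad\alpha=\mathbf 1_{[1,\infty)},\quad\beta(N)=N,\quad\epsilon=1.
$$
Then $f=0$ and $F$ is H-calm. Assumption 1 holds because $\kappa$ is constant and $|F(x,\xi)|<1$ almost surely for each $x$. Yet $\sup_x(\hat f_N(x)-f(x))=1$ for every $N$ and every outcome.

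## 5 SAA of stochastic optimization problems

Let $v^*$ and $v_N$ be the minimum values of $f$ and $\hat f_N$ on $\mathcal X$, and let $\mathcal X_N^*$ be the set of minimizers of $\hat f_N$. The usual perturbation argument, as in [4, Section 5.1], transfers the rate to these quantities.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.2(c), and with its constant $C_3$, for every $\epsilon>0$ and $N\ge1$,*
$$
\mathbb P\Big\{|v_N-v^*|\ge\epsilon\ \text{ or }\ \sup_{x\in\mathcal X_N^*}f(x)-v^*\ge2\epsilon\Big\}\le\frac{C_3}{N^{p-1}\epsilon^p}.
$$

*Proof.* H-calmness makes $\hat f_N$ continuous, so both minima are attained. Put $\Delta_N=\sup_{x\in\mathcal X}|\hat f_N(x)-f(x)|$. Then $|v_N-v^*|\le\Delta_N$, and every $x\in\mathcal X_N^*$ satisfies $f(x)\le v_N+\Delta_N\le v^*+2\Delta_N$. The event therefore implies $\Delta_N\ge\epsilon$. $\square$

## 6 Conclusions

The uniform rate of Jiang, Chen and Yang follows from two elementary steps. Compactness and one-sided calmness reduce the problem to finitely many random walks with negative drift. For each walk, the $p$th moment of the positive part grows at most linearly. For a fixed tolerance this gives the best possible exponent $p-1$. The argument does not quantify how the constant grows as the tolerance tends to zero.
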